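# A SHORT PROOF OF THE APTAS FOR THE INTEGRATED PATH AND BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated path and bin packing problem asks for a $u$-$v$ path of bounded length in a directed graph whose arcs fit into as few unit bins as possible. Li and Sun showed that it admits an asymptotic polynomial time approximation scheme. We give a short, self-contained proof based on a single shortest path computation. When $1/\epsilon$ is a positive integer, our algorithm solves every feasible instance with arc set $A$ using at most $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins and $|A|^{O(1/\epsilon^2)}$ arithmetic operations. A polynomial time $\frac32$-approximation follows as a corollary.

**Mathematics Subject Classification.** 68W25, 68W40.

**Keywords.** Bin packing, shortest path, linear grouping, asymptotic polynomial time approximation scheme.

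## 1. INTRODUCTION

Restoring a damaged network involves two decisions: which components to repair, and how to distribute the work. Nurre and Sharkey [11] studied these decisions jointly when the work is done by identical parallel machines. Approximation schemes are known for several network structures when the number of machines is constant [12], and for the selection of a path with no length bound [5]. Epstein *et al.* [3] considered bins in place of machines, with a vertex cover as the selected structure. Li and Sun [10] introduced the integrated path and bin packing (IPBP) problem, in which the selected structure is a path of bounded length.

We write OPT for the optimal number of bins. An asymptotic polynomial time approximation scheme (APTAS) provides, for each fixed $\epsilon>0$, a polynomial time algorithm that uses at most $(1+\epsilon)\mathrm{OPT}+O(1)$ bins. A $\rho$-approximation algorithm runs in polynomial time and uses at most $\rho\cdot\mathrm{OPT}$ bins.

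The main theorem of Li and Sun ([10], Thm. 4.3) is an APTAS for the IPBP problem, with the guarantee $(1+7\epsilon)\mathrm{OPT}+O(1)$ and running time $|A|^{O(1/\epsilon^2)}$. Their proof, written for acyclic graphs, is the only one we know. It first enumerates the boundaries of $1/\epsilon^2$ groups of long arcs. For each choice, it solves a path problem with $1/\epsilon^2$ equality constraints by a theorem from [5]. An exchange argument with two cases then compares the packing number of the resulting path with OPT. Finally, the path is packed by an approximation scheme for bin packing [4, 8]. A separate argument gives a $\frac32$-approximation algorithm.

In this paper, we open the bins first and let the path fill them. A bin is cut into slots when it is opened, and each long arc uses up one slot when it is traversed. We only need to remember the current vertex, the number of bins and the sizes of the vacant slots. These states form one auxiliary graph, and a path in that graph describes both a route and a packing of its long arcs. Thus we need no constrained path subroutine, no comparison between the packings of two different paths, and no bin packing algorithm. The enumeration of rounded sizes is absorbed into the state space, and cycles in the input are allowed. The only result we use without proof is Dijkstra's algorithm.

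The individual ingredients are known. The rounding in Lemma 3.2 is the linear grouping of Fernandez de la Vega and Lueker [4], which Li and Sun [10] applied to the optimal path. Dynamic programming over multisets with few distinct sizes appears in [7], and carrying counters along a path appears in [5, 6]. Borodin *et al.* [1] reserve slots of rounded sizes for items that arrive online. They also use the averaging argument for small items, which they attribute to Kellerer [9]. Sharma [13] selects items by dynamic programming to fit a given packing of empty shelves. Our contribution is to let one graph search perform the rounding, the selection and the packing together.

Section 2 fixes the notation. Section 3 contains the APTAS and its complete proof. Section 4 deduces the $\frac32$-approximation, and Section 5 concludes.

## 2. PRELIMINARIES

An instance consists of a directed graph $D=(V,A)$, distinct vertices $u,v\in V$, rational lengths $l:A\to(0,1]$ and a rational bound $L$. A *feasible solution* is a $u$-$v$ path $P$ of total length $l(P)\le L$, together with a packing of its arcs into bins. The *load* of a bin is the total length of its arcs and must not exceed 1. The objective is to minimize the number of bins.

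Dijkstra's algorithm [2] finds shortest paths from a given source in any directed graph with non-negative lengths, in time polynomial in the size of the graph. In particular, it decides whether an instance has a feasible solution, and we assume that it does. Put $m=|A|$. We may also assume that $m\ge2$ and that there are no isolated vertices, so $|V|\le 2m$.

Fix an optimal solution, with path $P^*$ and $k=\mathrm{OPT}$ bins. Then $1\le k\le m$ and

$$l(P^*)\le\min\{L,k\}.\tag{1}$$

For multisets $M$ and $C$, we write $M+C$ for their union with multiplicities added, and $M-s$ for $M$ with one copy of $s$ removed.

## 3. AN APTAS

In this section, we construct the auxiliary graph and prove two lemmas. The first turns a path in this graph into a feasible solution. The second turns the optimal solution into a path in this graph.

Let $\epsilon=1/r$, where $r$ is a positive integer. An arc is *long* if its length exceeds $\frac{\epsilon}{1+\epsilon}=\frac1{r+1}$, and *short* otherwise. A bin holds at most $r$ long arcs.

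A *stock* is a multiset of at most $m$ numbers from $\{l(a)\mid a\in A\}$ with at most $r^2$ distinct values. Every submultiset of a stock is a stock.

The auxiliary graph $H$ has a node $(w,M,j)$ for each vertex $w\in V$, each stock $M$ and each $j\in\{0,1,\dots,2m\}$. Such a node means that we stand at $w$, have opened $j$ bins, and have vacant slots with the sizes in $M$. The arcs of $H$ are the following moves, whenever both ends are nodes.

- **Open a bin.** For each stock $C$, possibly empty, with sum at most 1, there is a move $(w,M,j)\to(w,M+C,j+1)$ of length 0.
- **Traverse a long arc.** For each long arc $a=(w,w')$ and each $s\in M$ with $s\ge l(a)$, there is a move $(w,M,j)\to(w',M-s,j)$ of length $l(a)$.
- **Traverse a short arc.** For each short arc $a=(w,w')$, there is a move $(w,M,j)\to(w',M,j)$ of length $l(a)$.

Let $d(j)$ be the distance in $H$ from $(u,\emptyset,0)$ to $(v,\emptyset,j)$, or $+\infty$ if there is no such path. We call $j\in\{1,\dots,2m\}$ *admissible* if

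$$d(j)\le\min\Big\{L,\ \frac{j}{1+\epsilon}\Big\}.\tag{2}$$

**Lemma 3.1.** *If $j$ is admissible, then a shortest path in $H$ from $(u,\emptyset,0)$ to $(v,\emptyset,j)$ yields a feasible solution with at most $j$ bins.*

*Proof.* Carry out the moves in order. At an opening move, take a new bin and reserve slots in it with the sizes in $C$. When a long arc is traversed, put it into a vacant slot of the size $s$ specified by the move. Such a slot exists, because the second coordinate of the current node always lists the vacant slots.

We obtain a $u$-$v$ walk in $D$ of length $d(j)$ whose long arcs, counted with repetition, are packed into $j$ bins. Delete cycles from the walk and take their long arcs out of the bins. This leaves a $u$-$v$ path $P$ with $l(P)\le d(j)\le L$.

Now forget the slots and add the short arcs of $P$ one at a time, each to a bin of least current load. By (2), this load is at most $l(P)/j\le\frac1{1+\epsilon}$. The arc has length at most $\frac{\epsilon}{1+\epsilon}$, so it fits. $\square$

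**Lemma 3.2.** *The number $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ is admissible.*

*Proof.* Let $q=\lceil\epsilon k\rceil$, so the number in question is $k+q\le 2m$. List the long arcs of $P^*$ as $a_1,\dots,a_n$ in order of non-increasing length. They fit into $k$ bins, so $n\le rk\le r^2q$. Cut the list into at most $r^2$ blocks of $q$ consecutive arcs, the last possibly shorter. Let $s_i$ be the largest length in the block containing $a_i$. Then $M=\{s_1,\dots,s_n\}$ is a stock, and

$$l(a_i)\le s_i\quad\text{for all } i,\qquad\qquad s_i\le l(a_{i-q})\quad\text{for } i>q.$$

For $i>q$, put $s_i$ in the place of $a_{i-q}$ in the optimal packing. For $i\le q$, give $s_i$ a new bin. This splits $M$ into $k+q$ parts, possibly empty, each with sum at most 1.

Starting at $(u,\emptyset,0)$, open one bin for each part to reach $(u,M,k+q)$. Then follow $P^*$, using the slot $s_i$ for the long arc $a_i$. Every multiset along the way is contained in $M$ and is therefore a stock. We arrive at $(v,\emptyset,k+q)$, so (1) gives

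$$d(k+q)\le l(P^*)\le\min\{L,k\}\le\min\Big\{L,\ \frac{k+q}{1+\epsilon}\Big\}.\qquad\square$$

The two lemmas give the following algorithm.

**Algorithm 1.**

**Input:** A feasible instance $(D,u,v,l,L)$ and an accuracy $\epsilon=1/r$.

**Output:** A $u$-$v$ path of length at most $L$ and a packing of its arcs.

**Step 1.** Construct $H$ and run Dijkstra's algorithm from $(u,\emptyset,0)$.

**Step 2.** Take the least admissible $j$ and return the solution given by Lemma 3.1.

**Theorem 3.3.** *Let $1/\epsilon$ be a positive integer. On every feasible instance, Algorithm 1 returns a feasible solution with at most $\lceil(1+\epsilon)\mathrm{OPT}\rceil$ bins, using $|A|^{O(1/\epsilon^2)}$ arithmetic operations. Hence the IPBP problem admits an APTAS.*

*Proof.* Lemmas 3.1 and 3.2 give feasibility and the bound on the number of bins.

A stock can be described by $r^2$ pairs, each consisting of an arc and a multiplicity in $\{0,\dots,m\}$. There are therefore at most $(m(m+1))^{r^2}$ stocks, and $H$ has $m^{O(r^2)}$ nodes and arcs. Both steps take a number of operations polynomial in the size of $H$. All distances and loads are sums of at most $m^{O(r^2)}$ input lengths, so their encoding lengths are polynomial as well.

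For an arbitrary accuracy $\epsilon'>0$, take $r=\lceil1/\epsilon'\rceil$. The algorithm then uses at most $(1+\epsilon')\mathrm{OPT}+1$ bins. $\square$

## 4. A $\frac32$-APPROXIMATION ALGORITHM

In this section, we recover the absolute ratio of [10], Theorem 3.1. Since the only additive loss in Theorem 3.3 is the rounding up to an integer, no new construction is needed.

**Corollary 4.1.** *The IPBP problem admits a $\frac32$-approximation algorithm.*

*Proof.* Compute a shortest $u$-$v$ path in $D$. Its length is at most $L$. If it is also at most 1, pack the path into one bin, which is optimal.

Otherwise $k\ge2$ by (1), and we run Algorithm 1 with $\epsilon=\frac13$. It uses at most $k+\lceil k/3\rceil$ bins. The inequality $\lceil k/3\rceil\le k/2$ is immediate for $k=2,3$, and follows from $(k+2)/3\le k/2$ for $k\ge4$. $\square$

This algorithm runs in polynomial time, but it is slower than the dedicated $\frac32$-approximation algorithm in [10].

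## 5. CONCLUSION

One shortest path computation, followed by greedy insertion of the short arcs, gives an APTAS for the IPBP problem on arbitrary directed graphs. It matches the running time bound $|A|^{O(1/\epsilon^2)}$ of [10] and also yields the absolute ratio $\frac32$.

The size of $H$ is exponential in $1/\epsilon^2$. Our argument therefore does not answer the question, raised in [10], of whether there is an asymptotic scheme whose running time is also polynomial in $1/\epsilon$.
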